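\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eqdef}{\overset{\mbox{\tiny def}}{=}}
\newcommand{\Loss}{Loss_{Total}}

\title[Neural network solutions to the Fokker-Planck equation]{Convergence of Neural Network Solutions to the Kinetic Fokker-Planck Equation via a Single Multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A neural network is trained on the residuals of an equation, and one needs to know that small residuals force a small error. For the kinetic Fokker-Planck equation in an interval, with inflow or specular boundaries, this is the convergence theorem of Hwang, Jang, Jo, and Lee. We give a short proof by testing the error equation against a single function. It needs no rescaling of the velocity, no moving domain, no boundary terms in the velocity, and no Gr\"onwall argument. The constant depends only on the diffusion and friction coefficients, and the original hypothesis on the velocity derivative of the error is not needed. A self-contained proof that networks with vanishing loss exist is included.
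\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Motivation}
A trained network satisfies a kinetic equation and its boundary condition only approximately, and only on a bounded range of velocities. Errors can therefore enter through the interior, the physical walls, and the artificial boundary in velocity. Hwang, Jang, Jo, and Lee \cite{HJJL} estimated the resulting error for the kinetic Fokker-Planck equation. The purpose of this paper is to show that one multiplier controls all three sources at once, uniformly in time.

\subsection{A brief history of the past results}

\subsubsection{Error estimates for neural network solutions}
The proof of the convergence theorem \cite[Theorem 3.6]{HJJL} starts from a time-dependent rescaling of the velocity taken from Carrillo \cite{Car}. It then derives an energy inequality on an expanding domain, integrates it with an exponential factor, and undoes the rescaling. Lee-Jang-Hwang \cite[Theorem 4.6]{LJH} used a transformation of the same kind for the Vlasov-Poisson-Fokker-Planck system. Son-Jang-Han-Hwang \cite[Theorem 4.2]{SJHH} treated the periodic Fokker-Planck problem by an $L^2$ energy method, and Chen-Liu-Mu \cite{CLM} applied a direct energy estimate to linear transport. Regarding large times, Liu-Wang-Zhu-Zhu \cite{LWZZ} used hypocoercivity for the semiconductor Boltzmann equation.

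\subsubsection{Multipliers for parabolic and kinetic equations}
Each ingredient of our multiplier is known. Testing with a truncation of the unknown is the method of Stampacchia \cite{Sta}. Dividing by the Maxwellian is classical; see \cite[Lemma 2.2]{CM}. Multipliers containing the normal velocity come from kinetic trace theory \cite{Mis}, and our weight $A+xv$ is the simplest form of the twisted weights in Carrapatoso-Mischler \cite[Lemma 2.3]{CM}. Our contribution is to combine these devices for the residual estimate.

\subsubsection{Approximation by neural networks}
The existence of networks with vanishing loss \cite[Theorem 3.4]{HJJL} was deduced from a theorem of Li \cite{Li}. We prove the case that is needed, using the argument of Leshno-Lin-Pinkus-Schocken \cite{LLPS} (see also \cite{Pin}) and Landau's proof of the Weierstrass theorem. No novelty is claimed for this part.

\subsection{The Fokker-Planck equation}
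Fix $\sigma>0$, $\beta\ge0$, and $T>0$. As in \cite{HJJL}, the velocity is cut off at $R=10$. We write
$$V\eqdef[-R,R],\qquad D\eqdef[-1,1]\times V,\qquad Q\eqdef[0,T]\times D,$$
and $\|\cdot\|$ is the norm of $L^2(D)$. The equation is
\begin{equation}\label{FP}
\partial_tf+v\partial_xf=\partial_v(\sigma\partial_vf+\beta vf),\qquad f(0,\cdot,\cdot)=f_0 .
\end{equation}
It is posed for all $v\in\mathbb R$, but we use it only on $Q$.

\subsection{Boundary conditions}
The incoming boundary is
$$\gamma_-\eqdef\{(x,v)\in D:\ x=\pm1,\ xv<0\},$$
and $\int_{\gamma_-}\cdots\,dv$ includes the sum over both walls. On $[0,T]\times\gamma_-$ we impose either the inflow condition
\begin{equation}\label{inflow}
f(t,x,v)=g(t,x,v)
\end{equation}
with $g$ prescribed, or the specular reflection condition
\begin{equation}\label{specular}
f(t,x,v)=f(t,x,-v).
\end{equation}

\subsection{The equilibrium state}
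We normalize the Maxwellian as
$$M(v)\eqdef\exp\Big(\frac{\beta(R^2-v^2)}{2\sigma}\Big),\qquad K\eqdef M(0).$$
Then $M$ is even, $M(\pm R)=1$, and $1\le M\le K$ on $V$. Since $\sigma M'=-\beta vM$, every differentiable $w$ satisfies
\begin{equation}\label{flux}
\sigma\partial_v(Mw)+\beta vMw=\sigma M\partial_vw .
\end{equation}

\subsection{Main results, difficulties, and our strategy}
The main result is Theorem \ref{main}: if an approximation $F$ is within $\varepsilon$ of $f$ at $v=\pm R$, then
$$\sup_{0\le t\le T}\|F(t)-f(t)\|^2\le C(\sigma,\beta)\,(\varepsilon^2+\Loss).$$
Letting the loss tend to zero gives \cite[Theorem 3.6]{HJJL}. The norm is squared here, as it is at the end of the proof in \cite{HJJL}. The statement printed there omits the square, and Section \ref{sec:rate} settles that version as well.

One can shorten the original argument by dropping the rescaling, multiplying by the error, and applying Gr\"onwall's lemma. This does not reach the full statement, because of two difficulties that are also present in the original proof. First, the constant is asserted to depend only on $\sigma$ and $\beta$, whereas the final bound in \cite{HJJL} carries the factor $e^{(2\beta+1)t}$. Second, \cite[(3.7)]{HJJL} identifies the incoming error with the boundary residual. This is correct for inflow. Under specular reflection the incoming error also contains the outgoing one, and the energy identity acquires the product of the residual and an unknown trace.

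Our multiplier is $(A+xv)u$, where $u$ is the part of $(F-f)/M$ that exceeds the level $\varepsilon$. Since $u$ vanishes at $v=\pm R$, the artificial boundary contributes nothing, and the Poincar\'e inequality takes the place of Gr\"onwall's lemma. The term $xv$ produces a square on the walls that absorbs the unknown trace.

\subsection{Outline of the paper}
Section \ref{sec:method} defines the networks and the loss. Section \ref{sec:conv} proves the existence theorem and then the convergence theorem; the second proof is independent of the first. Section \ref{sec:rate} discusses the power of $\varepsilon$, and Section \ref{sec:concl} concludes. Numbered references to \cite{HJJL} follow its arXiv version.

\section{Methodology: Neural Network approach}\label{sec:method}

\subsection{The architecture}
Let the activation function $\bar\sigma\in C^2(\mathbb R)$ be non-polynomial, and write $z=(t,x,v)$. By a \emph{network} we mean a finite sum
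$$\sum_i c_i\,\bar\sigma(k_i\cdot z+b_i),\qquad c_i,b_i\in\mathbb R,\quad k_i\in\mathbb R^3.$$
One hidden layer suffices for the existence theorem. The convergence theorem holds for arbitrary $C^1$ functions, and hence for any number of layers.

\subsection{Loss functions}
The algorithm of \cite{HJJL} has two outputs, $F$ and $H$, which approximate $f$ and $\partial_vf$. Their interior residuals are
$$r_1\eqdef\partial_tF+v\partial_xF-\sigma\partial_vH-\beta\partial_v(vF),\qquad r_2\eqdef H-\partial_vF.$$
The boundary residual on $[0,T]\times\gamma_-$ is
$$d\eqdef\begin{cases}F(t,x,v)-g(t,x,v)&\text{for \eqref{inflow}},\\ F(t,x,v)-F(t,x,-v)&\text{for \eqref{specular}}.\end{cases}$$
The total loss \cite[(2.5)]{HJJL}, in integral form, is
\begin{equation}\label{loss}
\Loss(F,H)\eqdef\|F(0)-f_0\|^2+\int_0^T\Big(\|r_1\|^2+\|r_2\|^2+\int_{\gamma_-}d^2\,dv\Big)dt .
\end{equation}
The proofs in \cite{HJJL} concern the case $H=\partial_vF$, for which we write $\Loss(F)$. A reader interested only in that case may put $r_2=0$ throughout.

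\section{Theoretical discussions}

\subsection{On the convergence of neural network solutions}\label{sec:conv}
The letter $C$ denotes constants that depend only on $\sigma$ and $\beta$.

\begin{definition}
Let $X$ be the space of functions $F$ on $Q$ that extend to an open neighborhood of $Q$ with $F$, $\partial_tF$, $\partial_xF$, $\partial_vF$, and $\partial_v^2F$ continuous. The norm $\|F\|_X$ is the sum of the supremum norms of these five functions on $Q$.
\end{definition}

The space $X$ contains the class $\widehat C^{(1,1,2)}(Q)$ in which \cite{HJJL} assumes the solution to lie. From now on, $f\in X$ solves \eqref{FP} with either \eqref{inflow} or \eqref{specular}.

\begin{lemma}[cf. \cite{LLPS,Li,Pin}]\label{dense}
Networks are dense in $X$.
\end{lemma}

\begin{proof}
Let $N$ be their closure, which is a linear subspace of $X$. Fix $n\ge0$. The function $\bar\sigma$ is a locally uniform limit of its mollifications $\tau=\bar\sigma*\rho$, $\rho\in C_c^\infty(\mathbb R)$, so these cannot all be polynomials of degree less than $n$. Choose $\tau$ and $b$ with $\tau^{(n)}(b)\ne0$. For each $k\in\mathbb R^3$, the function
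$$\tau(k\cdot z+b)=\int\bar\sigma(k\cdot z+b-y)\rho(y)\,dy$$
lies in $N$, because the Riemann sums are networks and converge in $C^2(Q)$. As $\tau$ is smooth, difference quotients in $k$ also converge in $C^2(Q)$. Differentiating $n$ times at $k=0$ gives $\tau^{(n)}(b)z^\alpha\in N$ for $|\alpha|=n$. Hence $N$ contains all polynomials.

Given $F\in X$, multiply its extension by a smooth compactly supported cutoff equal to $1$ near $Q$, and let $\ell$ exceed the diameter of the support of the cutoff. Convolve the product with the approximate identity $c_m(1-|z|^2/\ell^2)_+^m$, where $c_m$ makes the integral $1$. The result is a polynomial on $Q$. It tends to $F$ in $X$ as $m\to\infty$, since convolution commutes with derivatives.
\end{proof}

\begin{theorem}\label{exist}
There are networks $f_j$ such that $\Loss(f_j)\to0$ and $f_j\to f$ in $X$.
\end{theorem}

\begin{proof}
The residuals of $f$ vanish, so $\Loss(F)\le C(1+T)\|F-f\|_X^2$ by linearity. Apply Lemma \ref{dense}.
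\end{proof}

We now show that a small loss forces a small error, however the approximation was obtained. We assume that, for some $\varepsilon\ge0$,
\begin{equation}\label{cut}
|F-f|(t,x,\pm R)\le\varepsilon\qquad\text{for }(t,x)\in[0,T]\times[-1,1].
\end{equation}
This is the case $k=0$ of the hypothesis \cite[(3.3)]{HJJL}. Its case $k=1$, the same bound for $\partial_v(F-f)$, is not needed.

\begin{theorem}\label{main}
If $F,H\in C^1(Q)$ and \eqref{cut} holds, then
\begin{equation}\label{est}
\sup_{0\le t\le T}\|F(t)-f(t)\|^2\le C(\sigma,\beta)\big(\varepsilon^2+\Loss(F,H)\big).
\end{equation}
In particular, if neural network solutions $f_j$ satisfy \eqref{cut} with $\varepsilon>0$ and their total loss tends to zero, then for all large $j$,
$$\|f_j-f\|^2_{L^\infty([0,T];L^2(D))}\le 2C(\sigma,\beta)\,\varepsilon^2 .$$
\end{theorem}

\begin{proof}
Put $w=(F-f)/M$. By \eqref{FP} and \eqref{flux},
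\begin{equation}\label{err}
M(\partial_tw+v\partial_xw)=\sigma\partial_v(M\partial_vw+r_2)+r_1 ,
\end{equation}
where $M\partial_vw+r_2=H-\partial_vf+\frac\beta\sigma v(F-f)$ is $C^1$ in $v$. Define
$$u\eqdef S(w),\qquad S(s)\eqdef\operatorname{sgn}(s)(|s|-\varepsilon)_+,\qquad \phi\eqdef A+xv,$$
with a constant $A>R$ to be fixed below. The map $S$ is $1$-Lipschitz, $S(0)=0$, and $(S^2)'=2S$. Thus $u$ is Lipschitz, $u^2$ is $C^1$, and $\partial_vu=\mathbf 1_{\{|w|>\varepsilon\}}\partial_vw$ for a.e.\ $v$. By \eqref{cut}, $u=0$ at $v=\pm R$.

Multiply \eqref{err} by $2\phi u$ and integrate by parts over $D$. Writing $u_-=u(t,x,v)$ and $u_+=u(t,x,-v)$ for $(x,v)\in\gamma_-$, we obtain
\begin{equation}\label{energy}
\frac d{dt}\int_D\phi Mu^2+2\sigma\int_D\phi M(\partial_vu)^2=I+J+B,
\end{equation}
where
\begin{align*}
I&=\int_DM\big(v^2u^2-2\sigma xu\,\partial_vu\big),\\
J&=2\int_D\big(\phi u\,r_1-\sigma(\phi\,\partial_vu+xu)\,r_2\big),\\
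B&=\int_{\gamma_-}M\big[A|v|(u_-^2-u_+^2)-v^2(u_-^2+u_+^2)\big]\,dv .
\end{align*}

\emph{The interior.} Since $u$ vanishes at $v=-R$, the Cauchy-Schwarz inequality gives the Poincar\'e inequality $\|u\|\le2R\|\partial_vu\|$. Hence $I\le C_0\|\partial_vu\|^2$ with $C_0=4KR(R^3+\sigma)$. Fix $A$ by $2\sigma(A-R)=C_0+1$. By the Poincar\'e and Young inequalities,
$$J\le C(\|r_1\|+\|r_2\|)\|\partial_vu\|\le\|\partial_vu\|^2+C(\|r_1\|^2+\|r_2\|^2).$$

\emph{The walls.} Under \eqref{inflow} we have $|u_-|\le|d|/M\le|d|$, so the bracket in $B$ is at most $ARd^2$. Under \eqref{specular} we have $|u_--u_+|\le|d|/M\le|d|$, because $M$ is even. Then
$$A|v|(u_-^2-u_+^2)\le A|d|\cdot|v||u_-+u_+|\le\tfrac12A^2d^2+v^2(u_-^2+u_+^2).$$
In both cases $B\le KA^2\int_{\gamma_-}d^2\,dv$.

Since $2\sigma\phi M\ge C_0+1$, the left-hand side of \eqref{energy} absorbs the terms in $\|\partial_vu\|^2$, and we are left with
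$$\frac d{dt}\int_D\phi Mu^2\le C\Big(\|r_1\|^2+\|r_2\|^2+\int_{\gamma_-}d^2\,dv\Big).$$
Integrate in time. As $A-R\le\phi M\le(A+R)K$ and $|u(0)|\le|F(0)-f_0|$, this gives $\|u(t)\|^2\le C\,\Loss(F,H)$. Finally $|F-f|\le K(|u|+\varepsilon)$, which proves \eqref{est}.
\end{proof}

\begin{remark}
For specular walls, the simulations in \cite{HJJL} add to \eqref{loss} the mass penalty $\sum_i|\int_D\partial_tF(t_i)|^2$, taken over finitely many grid times $t_i$. A nonnegative extra term does not affect Theorem \ref{main}.

The enlarged loss can also be driven to zero. Choose $\chi\in C_c^\infty(-1,1)$ with $\chi'(0)=1$, and let
$$F_\delta=f-\frac{\delta}{|D|}\sum_i\chi\Big(\frac{t-t_i}\delta\Big)\int_D\partial_tf(t_i).$$
For small $\delta$, the mass penalty of $F_\delta$ is zero. Also $\Loss(F_\delta)=O(\delta)$, since $F_\delta-f$ depends only on $t$, has size $O(\delta)$, and has a bounded derivative supported on a set of length $O(\delta)$. Both functionals are continuous on $X$, so Lemma \ref{dense} gives networks that tend uniformly to $f$ and whose enlarged loss tends to zero.
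\end{remark}

\subsection{On the convergence rate in $\varepsilon$}\label{sec:rate}
The inequality printed in \cite[Theorem 3.6]{HJJL} is
\begin{equation}\label{printed}
\|f_j-f\|_{L^\infty([0,T];L^2(D))}\le C(\sigma,\beta)\,\varepsilon^2,
\end{equation}
for a sequence supplied by the existence theorem. If this means the particular sequence constructed by approximating $f$, then \eqref{printed} holds for every $\varepsilon>0$ and all large $j$ by Theorem \ref{exist}, since $f_j\to f$ uniformly. If it means an arbitrary sequence with vanishing loss, which is the situation treated by the proof in \cite{HJJL}, then the norm must be squared as in Theorem \ref{main}.

To see this, take $\sigma=1$, $\beta=0$, $f=0$, and specular walls. Let $G=0$ for $t\le0$, and
$$G(t,v)=c\,t^{-1/2}\big(e^{-(v-11)^2/(4t)}+e^{-(v+11)^2/(4t)}\big)\qquad\text{for }t>0.$$
For $|v|<11$, this function is smooth, is even in $v$, and solves $\partial_tG=\partial_v^2G$. Hence $\Loss(\varepsilon G)=0$. Fix $c>0$ so that $|G|,|\partial_vG|\le\frac12$ on $Q$, and use Lemma \ref{dense} to choose networks $f_j\to\varepsilon G$ in $X$. Their loss tends to zero, and $|f_j|,|\partial_vf_j|\le\varepsilon$ on $Q$ for large $j$. Yet the left-hand side of \eqref{printed} tends to $\varepsilon\sup_{t\le T}\|G(t)\|$, which is not $O(\varepsilon^2)$. The power of $\varepsilon$ in \eqref{est} is therefore optimal.

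\section{Conclusion}\label{sec:concl}
The convergence theorem of \cite{HJJL} follows from the single identity \eqref{energy}, the Poincar\'e inequality on an interval, and Young's inequality. The same computation covers inflow and specular walls and the two-output loss used in training. It bounds the error of each individual network with a constant independent of $T$. We have not optimized this constant. It contains powers of $K=e^{50\beta/\sigma}$, so the estimate is a stability statement and is not intended as a sharp numerical error bound.

\end{document}
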